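\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\KE}{K_{\mathrm{EDMD}}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\theenumi}{\alph{enumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Pointwise-Accurate Koopman Subspaces for Invertible Systems
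via Pruning of Delay Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pruning a dictionary improves its invariance under the Koopman operator,
but it tends to discard the state and, in the usual data-driven setting,
certifies only a mean-square error. We show that invertible systems need
not suffer either loss if the data are designed together with the
subspace. For every Borel bijection of a bounded Borel subset of
$\real^n$ and every $\epsilon\in(0,1]$, the two-sided delay dictionary
has a complex subspace of dimension $O(n^2/\epsilon^2)$ that contains
the state coordinates and has the following property. For a suitable
finite data set, the least-squares Koopman model errs by at most
$\epsilon$ at every state, for every observable in the subspace whose
image has unit empirical norm. The implied constant is absolute. No other
dictionary or sampling measure improves this order: it is attained in
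both $n$ and $\epsilon$ by products of cat maps, and in $\epsilon$ by a
bistable flow and by the Van der Pol flow within its limit cycle.
Injectivity of the dynamics is necessary. Finally, we show that
invariance in a Sobolev kernel norm cannot deliver such a result in
general. For smooth structurally stable diffeomorphisms of closed
connected manifolds and sufficiently high integer order, every unit-norm
function in a nearly invariant subspace is uniformly close to a
constant, whatever the finite dimension of the subspace. The results
concern the existence and size of models; no running time is claimed.
\end{abstract}

\section{Introduction}

A finite-dimensional Koopman model is suited to certification if it
meets three demands. Its space of observables should be nearly
invariant, so that the linear dynamics can be iterated. The space should
contain the state coordinates, so that lifted predictions can be read
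back. The error bound should hold at every state, since a small average
error says nothing about a particular trajectory. Subspace pruning
addresses the first demand, but has been observed to do so at the
expense of the second, and it leaves the third open. This paper shows
that, for invertible dynamics and suitably chosen data, the three can be
met together, and it determines the worst-case order of the dimension
needed.

\subsection*{Literature Review}

Extended Dynamic Mode Decomposition (EDMD)~\cite{WKR} fits the Koopman
operator on a dictionary by least squares. Haseli and
Cort\'es~\cite{HC-prox} identified its worst-case relative error, the
invariance proximity, with the sine of a principal angle. The algorithms
in~\cite{HC-tssd,HC-rfb,SC} reduce this quantity by removing directions
from the dictionary, and~\cite{PAD} uses principal angles for truncation
and for a posteriori error bounds. Our starting point is the work of
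Shah and Cort\'es~\cite{SC}, who introduce single and multiple principal
vector (SPV and MPV) pruning. They describe a trade-off between
invariance and state reconstruction, suggest enriching the dictionary
when reconstruction is poor, and list pointwise error bounds as future
work. They do not establish whether enrichment can succeed.

Exact invariance is generally out of reach. Liu, Ozay, and
Sontag~\cite{LOS} prove that a flow on a path-connected set, with
precompact trajectories and more than one but countably many limit sets,
has no continuous one-to-one linear immersion. Uniform error bounds are
available for kernel EDMD~\cite{Koehne}. These need smooth dynamics, are
relative to a Sobolev norm of the observable, and decay as a power of
the fill distance, so that for fixed smoothness the exponent of
$1/\epsilon$ in the dictionary size grows with the state dimension.
Pruning in a reproducing kernel norm, where invariance proximity does
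control point values, is developed in~\cite{SC-rkhs}. Delay dictionaries
are analyzed in mean square for ergodic systems in~\cite{AM}.

Our tools come from two other fields. For a unitary operator, nearly
invariant subspaces containing prescribed vectors are the basis of the
Weyl--von Neumann--Berg theorem~\cite{Berg}. Finding them inside a
Krylov space is related to almost commuting matrices, as shown by
Davidson~\cite{Davidson}. We use the quantitative form of Lin's
theorem~\cite{Lin} due to Kachkovskiy and Safarov~\cite{KS}. From
experimental design we use the theorem of Kiefer and
Wolfowitz~\cite{KW} and the sampling argument of~\cite{CDL}.

\subsection*{Statement of Contributions}

\noindent\textbf{(1) pointwise invariance with exact reconstruction:}
for every invertible system on a bounded set and every $L\ge1$, we find
a sampling distribution and a complex subspace of the dictionary of $L$
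forward and backward delays that contains the state. Its invariance
proximity is $O(1/L)$ and its pointwise error is $O(\sqrt{n/L})$.
Tolerance $\epsilon\le1$ therefore costs dimension $O(n^2/\epsilon^2)$,
and the number of snapshot pairs is larger only by a logarithmic factor.
No smoothness, stability, or invariant measure is assumed;

\textbf{(2) matching lower bounds:} for products of cat maps, every
subspace containing the state with pointwise error $\epsilon$ has
dimension $\Omega(n^2/\epsilon^2)$, whatever the dictionary and the
sampling measure. The bound $\Omega(\epsilon^{-2})$ holds already for a
scalar bistable flow and for the Van der Pol flow within its limit
cycle. For these two systems, this gives the exact order of the cost of
circumventing the obstruction of~\cite{LOS}, in our error measure;

\textbf{(3) necessity of injectivity:} a surjective system on a bounded
set has such models at every tolerance if and only if it is injective;

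\textbf{(4) collapse in kernel norms:} for smooth structurally stable
diffeomorphisms of closed connected manifolds, and Sobolev norms of
large integer order, the trade-off described in~\cite{SC} cannot be
removed by any finite dictionary.

The upper bound uses complex-valued observables and a sampling
distribution that depends on the system. One step of its construction
invokes~\cite{KS}, and we do not analyze the computational cost.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for
the operator and Frobenius norms, $\Rc(M)$ for the range, and
$[M,H]=MH-HM$. Projections are orthogonal and $P^\perp=I-P$. For a
function $f$ and a measure $\mu$, we set $\|f\|_\infty=\sup_x|f(x)|$ and
$\|f\|_\mu^2=\int|f|^2d\mu$. The pushforward of $\mu$ by $T$ is
$T_*\mu$. All sets, maps, and measures are Borel. Unless stated
otherwise, $C$ denotes an absolute constant whose value may change
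between occurrences.

\section{Preliminaries}

This section fixes the setting and states the two results from matrix
analysis on which the upper bound depends.

\subsection{The Koopman Operator and EDMD}

Consider the system $x^+=T(x)$ on a bounded set $\Xc\subset\real^n$. Let
$\Fc$ be the space of bounded functions $\Xc\to\cplx$. The Koopman
operator $\Kc f=f\circ T$ satisfies $\|\Kc f\|_\infty\le\|f\|_\infty$,
with equality when $T$ is surjective.

Let $\Sc\subset\Fc$ be finite-dimensional and let $\mu$ be a probability
measure. We call $(\Sc,\mu)$ \emph{nondegenerate} if both
$f\mapsto\|f\|_\mu$ and $f\mapsto\|\Kc f\|_\mu$ are norms on $\Sc$. For
the empirical measure $\mu_X$ of a data set $X=(x_1,\dots,x_N)$, this
says that the two lifted data matrices have full column rank. The EDMD
model $\KE:\Sc\to\Sc$ sends $f$ to the minimizer of $\|\Kc f-h\|_\mu$
over $h\in\Sc$.

\subsection{Invariance Proximity}

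The invariance proximity of a nondegenerate pair is
\begin{equation}\label{eq:prox}
 \delta(\Sc,\mu)=\sup_{0\ne f\in\Sc}
 \frac{\|\Kc f-\KE f\|_\mu}{\|\Kc f\|_\mu}.
\end{equation}
It equals the sine of the largest principal angle between $\Sc$ and
$\Kc\Sc$~\cite{HC-prox}. For another Hilbert space $\Hc$ of observables,
$\delta(\Sc,\Hc)$ is defined in the same way, with the norm of $\Hc$
used both in the fit and in~\eqref{eq:prox}.

\subsection{Two Results from Matrix Analysis}

\begin{theorem}[Distance to Normal Matrices
{\cite[Thm.~1.1, Rem.~1.3]{KS}}]\label{thm:KS}
There is an absolute constant $C_0$ such that, for every complex square
matrix $Z$, some normal matrix $Z'$ satisfies
$\|Z-Z'\|\le C_0\|Z^*Z-ZZ^*\|^{1/2}$.
\end{theorem}

The next statement is a special case of the matrix Chernoff bound.

\begin{theorem}[Sampling a Gram Matrix
{\cite[Thm.~1.1]{Tropp}}]\label{thm:chernoff}
Let $v_1,\dots,v_N\in\cplx^d$ be independent random vectors with
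$\Ex v_iv_i^*=I$ and $|v_i|^2\le R$. Then
$\frac12I\preceq\frac1N\sum_iv_iv_i^*\preceq2I$ with probability at
least $1-2d\,e^{-N/(7R)}$.
\end{theorem}

\section{Problem Statement}

We strengthen~\eqref{eq:prox} by measuring the error at the worst state,
while keeping the same normalization.

\begin{definition}[Pointwise Invariance Proximity]
For a nondegenerate pair $(\Sc,\mu)$, let
\begin{equation}\label{eq:ptprox}
 \delta_\infty(\Sc,\mu)=\sup_{0\ne f\in\Sc}
 \frac{\|\Kc f-\KE f\|_\infty}{\|\Kc f\|_\mu}.
\end{equation}
\end{definition}

\begin{problem}[State-Preserving Subspace Search]\label{prob}
Given $\epsilon>0$, find a nondegenerate pair $(\Sc,\mu)$ such that
$\Sc$ contains the $n$ coordinate functions and
$\delta_\infty(\Sc,\mu)\le\epsilon$. Determine the least possible
dimension $s^\star(\epsilon)$ of $\Sc$, with $s^\star(\epsilon)=\infty$
if there is no such pair.
\end{problem}

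\begin{remark}[Interpretation as a Lifted Model]\label{rem:lifted}
Let $s=\dim\Sc$ and $\mu^+=T_*\mu$, so that
$\|\Kc f\|_\mu=\|f\|_{\mu^+}$. Choose a row vector $\Psi$ whose entries
form a basis of $\Sc$ that is orthonormal in $L_2(\mu^+)$, and let $A$
be the matrix of $\KE$. Then $\delta_\infty\le\epsilon$ reads
\begin{equation}\label{eq:lifted}
 \Kc\Psi=\Psi A+\beta,\quad \|\beta\|_\infty\le\epsilon,\quad
 \|\Psi c\|_{\mu^+}=|c|
\end{equation}
for all $c\in\cplx^s$. Thus the whitened lifted state obeys a linear
system with a disturbance of norm at most $\epsilon$ along every
trajectory. The whitening prevents the residual from being made small by
a redundant or badly scaled list of functions. In terms of the principal
angles $\theta_i$ between $\Sc$ and $\Kc\Sc$,
\[
 \delta^2\le\sum_{i=1}^s\sin^2\theta_i=\|\beta\|_\mu^2
 \le\delta_\infty^2 .
\]
An upper bound on $\delta_\infty$ also bounds the smaller ratio with
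$\|\Kc f\|_\infty$ in the denominator. Our dimension lower bounds
concern~\eqref{eq:ptprox} itself.
\end{remark}

Section~\ref{sec:upper} solves Problem~\ref{prob} for invertible systems
with dimension $O(n^2/\epsilon^2)$, and Section~\ref{sec:lower} proves
the lower bounds. Section~\ref{sec:kernel} treats kernel norms, and
Section~\ref{sec:examples} applies the results to three systems. Two
technical lemmas are proved in the Appendix.

\section{Pruning of Delay Dictionaries}\label{sec:upper}

\noindent\textbf{Standing Assumption:} in this section, $T:\Xc\to\Xc$ is
a bijection, $\Ec\subset\Fc$ is a nonzero subspace of dimension at most
$n$, and $L\ge1$ is an integer. The delay dictionaries generated by
$\Ec$ are
\[
 \Ec_j=\sum_{|t|\le j}\Kc^t\Ec,\qquad \dim\Ec_j\le n(2j+1).
\]

The main result is the following.

\begin{theorem}[Pointwise Accuracy of Pruned Delay
Dictionaries]\label{thm:main}
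There exist a subspace $\Sc$ with $\Ec\subseteq\Sc\subseteq\Ec_{L-1}$
and a countably supported probability measure $\nu$ with the following
property. Let $p\in(0,1)$, and let $X$ consist of
$N\ge140\,nL\log(6nL/p)$ independent samples from $\nu$. With
probability at least $1-p$, the pair $(\Sc,\mu_X)$ is nondegenerate,
\begin{equation}\label{eq:main}
 \delta(\Sc,\mu_X)\le\frac CL,\qquad
 \delta_\infty(\Sc,\mu_X)\le C\sqrt{\frac nL},
\end{equation}
and, for all $f\in\Sc$ and $1\le t\le L$,
\begin{equation}\label{eq:multi}
 \|\Kc^tf-\KE^tf\|_\infty\le Ct\sqrt{\frac nL}\,\|f\|_{\mu_X}.
\end{equation}
The constant $C$ is absolute.
\end{theorem}

The proof compares two rates. With a good sampling measure, passing from
a mean-square bound to a pointwise bound on $\Ec_L$ costs a factor
$\sqrt{nL}$. If that measure also makes $\Kc$ nearly unitary, pruning
can reduce the mean-square error to order $1/L$, which more than pays
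for the passage. Algorithm~\ref{alg} lists the steps, and the next
subsections justify them.

\begin{algorithm}[h]
\caption{\textbf{Design and Prune}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $\Ec$, $L$
\STATE $\nu_0\gets$ near-optimal design for $\Ec_{2L}$
\STATE $\nu\gets$ average of $T^t_*\nu_0$ with weights
  $\propto e^{-|t|/L}$
\STATE $Y\gets$ average of the $L_2(\nu)$ projections onto
  $\Ec_0,\dots,\Ec_{L-1}$
\STATE $U\gets$ unitary extension to $\Ec_L$ of the polar factor of
  $\Kc|_{\Ec_{L-1}}$
\STATE $P\gets$ rounding of $Y$ given by Lemma~\ref{lem:round}
\RETURN $\Sc=\Rc(P)$ and $\nu$
\end{algorithmic}
\end{algorithm}

\subsection{Design of the Sampling Measure}

An invariant measure would make $\Kc$ unitary, but it ignores
transients. An optimal design controls all point values, but $\Kc$ may
be far from unitary with respect to it. Averaging a design along
trajectories gives both properties, because $\Kc$ preserves the supremum
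norm.

\begin{lemma}[Nearly Stationary Design]\label{lem:design}
There is a countably supported probability measure $\nu$ such that
\begin{enumerate}
\item $e^{-1/L}\|f\|_\nu^2\le\|\Kc f\|_\nu^2\le e^{1/L}\|f\|_\nu^2$ for
every function $f$;
\item $\|f\|_\infty^2\le20\,nL\,\|f\|_\nu^2$ for every $f\in\Ec_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first recall the argument of~\cite{KW}. Let the column vector $\psi$
list a basis of $\Ec_{2L}$, whose dimension is $D\le5nL$. The closed
convex hull of $\{\psi(x)\psi(x)^*:x\in\Xc\}$ is compact and contains a
positive definite matrix. Let $G$ maximize the determinant on it.
Differentiating $\log\det((1-a)G+a\psi(x)\psi(x)^*)$ at $a=0$ gives
$\psi(x)^*G^{-1}\psi(x)\le D$. Hence $|c^*\psi(x)|^2\le D\,c^*Gc$ for
all $c$ and $x$. Some finite convex combination of the matrices
$\psi(x)\psi(x)^*$ dominates $G/2$. Its weights define a finitely
supported probability measure $\nu_0$ with
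\begin{equation}\label{eq:KW}
 \|f\|_\infty^2\le2D\|f\|_{\nu_0}^2,\qquad f\in\Ec_{2L}.
\end{equation}

Set $r=e^{-1/L}$ and $w_t=\frac{1-r}{1+r}r^{|t|}$, and let
$\nu=\sum_{t\in\mathbb Z}w_tT^t_*\nu_0$. Then $\nu$ is a probability
measure and
\[
 \|f\|_\nu^2=\sum_{t\in\mathbb Z}w_t\|\Kc^tf\|_{\nu_0}^2 .
\]
Consecutive weights have ratio $r^{\pm1}$, which proves (a). If
$f\in\Ec_L$ and $|t|\le L$, then $\Kc^tf\in\Ec_{2L}$ and
$\|\Kc^tf\|_\infty=\|f\|_\infty$. By~\eqref{eq:KW},
$\|\Kc^tf\|^2_{\nu_0}\ge\|f\|_\infty^2/(2D)$ for these $t$. The other
indices have total weight $2r^{L+1}/(1+r)\le e^{-1}<1/2$. Therefore
$\|f\|_\infty^2\le4D\|f\|_\nu^2$, which gives (b).
\end{proof}

In the rest of this section, adjoints, projections, and operator norms
refer to $L_2(\nu)$. By (b), $\Ec_L$ embeds in this space. By (a), $\Kc$
is invertible on it, and the spectrum of $(\Kc^*\Kc)^{1/2}$ lies in
$[e^{-1/(2L)},e^{1/(2L)}]$. The polar decomposition then gives
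\begin{equation}\label{eq:nearunitary}
 \|\Kc^{\pm1}\|\le2,\qquad\|\Kc^*-\Kc^{-1}\|\le2/L .
\end{equation}

\subsection{Soft Pruning}

A subspace is nearly invariant if its projection nearly commutes with
$\Kc$. We first achieve this with an operator that fades out the long
delays gradually. Let $P_j$ be the projection onto $\Ec_j$, and define
\[
 Y=\frac1L\sum_{j=0}^{L-1}P_j .
\]
Then $0\preceq Y\preceq I$, the operator $Y$ is the identity on $\Ec$,
and $\Rc(Y)=\Ec_{L-1}$.

\begin{lemma}[Commutator Bound for Soft Pruning]\label{lem:soft}
There is a unitary operator $U$ on $\Ec_L$ such that
$\|(U-\Kc)|_{\Ec_{L-1}}\|\le1/L$ and, on $\Ec_L$, $\|[U,Y]\|\le19/L$.
\end{lemma}
\begin{proof}
Let $D_j=P_j-P_{j-1}$, with $P_{-1}=0$. Since
$\Kc^{\pm1}\Ec_j\subseteq\Ec_{j+1}$ for every $j$,
\[
 P_j^\perp\Kc^{\pm1}P_j=D_{j+1}\Kc^{\pm1}D_j .
\]
The $D_j$ are mutually orthogonal projections. For either sign, the sum
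of these operators over $0\le j<L$ thus has norm at most $2$. Now
\[
 [\Kc,P_j]=P_j^\perp\Kc P_j-(P_j^\perp\Kc^*P_j)^* .
\]
Replace $\Kc^*$ by $\Kc^{-1}$ using~\eqref{eq:nearunitary} and average
over $j$. This gives $\|[\Kc,Y]\|\le6/L$.

The singular values of $\Kc:\Ec_{L-1}\to\Ec_L$ are within $1/L$ of $1$,
so its polar factor is an isometry within $1/L$ of it. Extend this
isometry to a unitary $U$ on the finite-dimensional space $\Ec_L$, and
by zero on the complement. We have
\begin{align*}
 UYU^*-\Kc Y\Kc^*&=(U-\Kc)YU^*+\Kc Y(U-\Kc)^*,\\
 \Kc Y\Kc^*-Y&=[\Kc,Y]\Kc^*+Y\Kc(\Kc^*-\Kc^{-1}).
\end{align*}
Since $\|(U-\Kc)Y\|\le1/L$, the first line has norm at most $3/L$. The
second has norm at most $16/L$. Finally, $\|[U,Y]\|=\|UYU^*-Y\|$ on
$\Ec_L$.
\end{proof}

\subsection{Rounding to a Subspace}

Thresholding $Y$ does not preserve the commutator bound, since it merely
returns one of the $P_j$. The next lemma provides a rounding that loses
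only an absolute factor. It is a quantitative version, for unitary
operators, of the projection problem studied by
Davidson~\cite{Davidson}. We derive it from Theorem~\ref{thm:KS} in
Appendix~\ref{app:round}.

\begin{lemma}[Dimension-Free Rounding]\label{lem:round}
Let $U$ be unitary and $0\preceq Y\preceq I$ on a finite-dimensional
complex Hilbert space. There is a projection $P$ with
\[
 \ker(I-Y)\subseteq\Rc(P)\subseteq\Rc(Y),\quad
 \|[U,P]\|\le C\|[U,Y]\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\nu$ from Lemma~\ref{lem:design} and $U$ from
Lemma~\ref{lem:soft}. Apply Lemma~\ref{lem:round} on $\Ec_L$ and set
$\Sc=\Rc(P)$. Then $\Ec\subseteq\Sc\subseteq\Ec_{L-1}$ and
\begin{equation}\label{eq:L2}
 \|P^\perp\Kc P\|\le\|[U,P]\|+1/L\le C/L .
\end{equation}

Let $\psi$ list an orthonormal basis of $\Ec_L$, which has dimension at
most $3nL$. Lemma~\ref{lem:design}(b) gives $|\psi(x)|^2\le20nL$. By
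Theorem~\ref{thm:chernoff}, with probability at least $1-p$,
\begin{equation}\label{eq:equiv}
 \tfrac12\|h\|_\nu^2\le\|h\|_{\mu_X}^2\le2\|h\|_\nu^2,
 \qquad h\in\Ec_L .
\end{equation}
Assume~\eqref{eq:equiv}. Since $\Sc+\Kc\Sc\subseteq\Ec_L$, the three
quantities $\|f\|_\nu$, $\|f\|_{\mu_X}$, and $\|\Kc f\|_{\mu_X}$ agree
on $\Sc$ up to absolute factors. In particular, $(\Sc,\mu_X)$ is
nondegenerate.

Let $f\in\Sc$ and $h=\Kc f-\KE f\in\Ec_L$. The least-squares property
gives $\|h\|_{\mu_X}\le\|\Kc f-P\Kc f\|_{\mu_X}$. Using~\eqref{eq:equiv}
and~\eqref{eq:L2}, and then Lemma~\ref{lem:design}(b), we get
\begin{equation}\label{eq:residual}
 \|h\|_\nu\le\frac CL\|f\|_\nu,\qquad
 \|h\|_\infty\le C\sqrt{\frac nL}\,\|f\|_\nu .
\end{equation}
This proves~\eqref{eq:main}. It also shows that
$\|\KE f\|_\nu\le(1+C/L)\|f\|_\nu$, so the first $L$ powers of $\KE$ are
bounded by an absolute constant. To obtain~\eqref{eq:multi}, write
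\[
 \Kc^tf-\KE^tf=\sum_{j=0}^{t-1}\Kc^{t-1-j}(\Kc-\KE)\KE^jf
\]
and apply~\eqref{eq:residual} to each term, recalling that $\Kc$
preserves the supremum norm.
\end{proof}

\subsection{Consequences for State Reconstruction}

\begin{corollary}[Dimension of State-Preserving Models]\label{cor:dim}
Let $T$ be a bijection of a bounded set $\Xc\subset\real^n$ and let
$\epsilon\in(0,1]$.
\begin{enumerate}
\item We have $s^\star(\epsilon)\le Cn^2/\epsilon^2$. This bound is
achieved with an empirical measure on at most
$Cn^2\epsilon^{-2}\log(2n/\epsilon)$ points.
\item Suppose also that $\Xc$ is compact and $T$ is continuous. Let
$\Dc_1\subseteq\Dc_2\subseteq\cdots$ be complex spaces of continuous
functions that contain the coordinates and whose union is uniformly
dense in $C(\Xc)$. For all large $j$, the subspace in (a) can be chosen
inside $\Dc_j$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Ec$ be the span of the coordinates (or of the constants, if
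$\Xc=\{0\}$). Apply Theorem~\ref{thm:main} with $p=1/2$ and
$L=\lceil4C^2n/\epsilon^2\rceil$. This gives a pair with
$\delta_\infty\le\epsilon/2$ and proves (a). In case (b), $T$ is a
homeomorphism, so $\Sc$ consists of continuous functions. Extend a basis
of $\Ec$ to a basis of $\Sc$, and replace the added functions by uniform
approximations from $\Dc_j$. With the data fixed, nondegeneracy is an
open condition on the basis, and $\delta_\infty$ depends continuously on
the basis in the supremum norm.
\end{proof}

Part (b) shows that enriching a polynomial or other universal
dictionary, as suggested in~\cite{SC}, eventually produces one that
contains a good subspace for the designed data. The required index $j$
depends on the system.

\begin{remark}[Scope]\label{rem:scope}
Sampled differential equations on a compact forward-invariant set
$\Xc_0$ are covered even if the flow does not map $\Xc_0$ onto itself.
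Multiply the vector field, assumed locally Lipschitz on $\real^n$, by a
smooth cutoff that equals one on $\Xc_0$ and vanishes outside a closed
ball $\Xc$. The sampled flow is then a bijection of $\Xc$ and is
unchanged on $\Xc_0$. The designed data points may lie outside $\Xc_0$.
Note also that evaluating a function of $\Ec_L$ at $x$ requires the
trajectory through $x$. Theorem~\ref{thm:main} bounds the size of a
linear model with a uniform error bound, and does not offer a faster way
to simulate $T$.
\end{remark}

\section{Lower Bounds on the Model Dimension}\label{sec:lower}

Throughout this section, $(\Sc,\mu)$ is any nondegenerate pair with
$\dim\Sc=s$ and $\delta_\infty(\Sc,\mu)\le\epsilon$. The functions in
$\Sc$ need not be delays and need not be continuous. The proofs use
only~\eqref{eq:lifted}, so they also apply when $A$ is not the EDMD
matrix.

\subsection{Necessity of Injectivity}

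\begin{proposition}[Merging States Are Not Separated]\label{prop:inj}
If $\epsilon<1$ and $T(x)=T(x')$, then every $g\in\Sc$ satisfies
\[
 |g(x)-g(x')|\le\frac{2\epsilon}{1-\epsilon}\|g\|_\infty .
\]
Consequently, a surjective map $T$ on a bounded set has
$s^\star(\epsilon)<\infty$ for all $\epsilon>0$ if and only if it is
injective.
\end{proposition}
\begin{proof}
We have $\|\Kc f-\KE f\|_\infty\le\epsilon\|\Kc f\|_\infty$ on $\Sc$.
Thus $\KE f=0$ forces $\Kc f=0$, and hence $f=0$. As $\Sc$ is
finite-dimensional, $g=\KE f$ for some $f\in\Sc$. Then
$\|\Kc f-g\|_\infty\le\epsilon(\|g\|_\infty+\|\Kc f-g\|_\infty)$, and
the inequality follows because $\Kc f(x)=\Kc f(x')$. For the last claim,
take $g$ to be a coordinate and let $\epsilon\to0$. The converse is
Corollary~\ref{cor:dim}.
\end{proof}

\subsection{A Resolvent Identity}

The dimension bounds rest on the following mechanism. A subspace that
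contains $g$ must nearly contain narrow-band filtered versions of $g$,
and these are nearly orthogonal for different bands. Choosing the band
at random makes the errors add in quadrature, so the bands can be as
narrow as $\epsilon^2$. The argument is in the spirit of the
Kato--Rosenblum theorem on the stability of absolutely continuous
spectrum~\cite[Ch.~X]{Kato}, but is self-contained.

Fix an integer $q\ge1$ and let $z$ be uniformly distributed on the
circle $|z|^2=1+1/q$. On $\Fc$, define
\[
 R_z=(z-\Kc)^{-1}=\sum_{t\ge0}z^{-t-1}\Kc^t .
\]
For any bounded vector-valued function $h$ and any $x$, Parseval's
identity gives
\begin{equation}\label{eq:parseval}
 \Ex|R_zh(x)|^2=\sum_{t\ge0}\frac{|h(T^tx)|^2}{|z|^{2t+2}}
 \le q\|h\|_\infty^2 .
\end{equation}

Let $g=\Psi G$ be a row vector of functions in $\Sc$. Almost surely,
$z$ is not an eigenvalue of $A$. By~\eqref{eq:lifted},
$(z-\Kc)\Psi=\Psi(z-A)-\beta$. Hence, for every vector $v$,
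\begin{equation}\label{eq:resolvent}
 \Psi c=(R_zg)v-(R_z\beta)c,\qquad c=(z-A)^{-1}Gv .
\end{equation}
We use this identity twice: in $L_2(\mu^+)$ to bound $|c|$, and in
$L_2(m)$, for a test probability measure $m$, to count dimensions. Let
$M_z$ be the map $c\mapsto(R_z\beta)c$ from $\cplx^s$ to
$L_2(\mu^++m)$. By~\eqref{eq:parseval},
\begin{equation}\label{eq:Mz}
 \Ex\|M_z\|_F^2\le2\epsilon^2q .
\end{equation}
We write $\Pi$ for the projection of $L_2(m)$ onto the image of $\Sc$.
Its rank is at most $s$.

\subsection{Systems with Uncorrelated Observables}

\begin{theorem}[Joint Lower Bound in $n$ and $\epsilon$]
\label{thm:white}
Let $g=(g_1,\dots,g_n)$ satisfy $\|g\|_\infty^2\le n$. Suppose that the
functions $\Kc^tg_i$, for $t\ge0$ and $1\le i\le n$, are orthonormal in
$L_2(m)$ for some probability measure $m$. If $g_1,\dots,g_n\in\Sc$,
then
\[
 s\ge\frac{n^2}{3\cdot10^4\,\epsilon^2}.
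\]
\end{theorem}
\begin{proof}
Let $q=\lfloor n/(2592\epsilon^2)\rfloor$. If $q=0$, the claim follows
from $s\ge n$, so assume $q\ge1$. By orthonormality,
$W_z:v\mapsto q^{-1/2}(R_zg)v$ is an isometry from $\cplx^n$ into
$L_2(m)$. Parseval's identity and Bessel's inequality give
\begin{equation}\label{eq:bessel}
 \Ex\|\Pi W_z\|_F^2\le\frac1q\sum_{t,i}\|\Pi\Kc^tg_i\|_m^2\le\frac sq .
\end{equation}

Let $B_z$ be the map $v\mapsto(R_zg)v$ into $L_2(\mu^+)$.
By~\eqref{eq:parseval}, \eqref{eq:Mz}, and Markov's inequality, with
probability at least $1/2$,
\[
 \|B_z\|_F^2\le4nq,\qquad\|M_z\|_F^2\le8\epsilon^2q .
\]
Fix such a $z$. At most $n/4$ singular values of $B_z$ exceed
$4\sqrt q$, and at most $648\epsilon^2q\le n/4$ singular values of $M_z$
exceed $1/9$. The vector $c$ in~\eqref{eq:resolvent} is linear in $v$.
Hence, for all $v$ in a subspace of dimension at least $n/2$,
\[
 \|B_zv\|\le4\sqrt q\,|v|,\qquad\|M_zc\|\le|c|/9 .
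\]
For such $v$, identity~\eqref{eq:resolvent} in $L_2(\mu^+)$ gives
$|c|\le4\sqrt q\,|v|+|c|/9$, so $|c|\le\frac92\sqrt q\,|v|$. The same
identity in $L_2(m)$ gives
\[
 \|q^{-1/2}\Psi c-W_zv\|_m\le\tfrac12|v| .
\]
Thus $\|\Pi W_zv\|_m^2\ge\frac34|v|^2$ on that subspace, and
$\|\Pi W_z\|_F^2\ge3n/8$. Comparing with~\eqref{eq:bessel}, we obtain
$s\ge3nq/16$. The claim follows from $q\ge n/(5184\epsilon^2)$.
\end{proof}

\subsection{Systems with a Transient}

Chaos is not needed for the exponent of $\epsilon$. The next result
applies to systems with simple recurrent behavior and an orbit that
leaves an unstable equilibrium.

\begin{theorem}[Lower Bound from a Single Transient]\label{thm:transient}
Let $T$ be a bijection and let $g\in\Fc$ satisfy:
\begin{enumerate}
\item there are $b>0$ and a subset $\Omega$ of the unit circle, of
positive measure, such that
$|\sum_{t=0}^{j}\omega^{-t}g(T^tx)|\le b$ for all $\omega\in\Omega$,
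$j\ge0$, and $x\in\Xc$;
\item along some orbit $x_t=T^tx_0$, the sequence $y_t=g(x_t)$ is not
identically zero and decays exponentially as $t\to-\infty$.
\end{enumerate}
There is $c_g>0$, depending only on $T$ and $g$, such that $g\in\Sc$
implies $s\ge c_g/\epsilon^2$.
\end{theorem}
\begin{proof}
Since $s\ge1$, it suffices to treat small $\epsilon$. By (a) and
summation by parts, for $\omega\in\Omega$ and $|z|>1$,
\begin{equation}\label{eq:abel}
 \|R_zg\|_\infty\le b\,\frac{|z-\omega|}{|z|-1}.
\end{equation}
By (b), the function
\[
 F(z)=\sum_{t\in\mathbb Z}y_tz^{-t-1}
 =R_zg(x_0)+\sum_{t<0}y_tz^{-t-1}
\]
is analytic and not identically zero in an annulus $1<|z|<\rho_0$, and
the last sum is analytic in $|z|<\rho_0$. By~\eqref{eq:abel}, $F$ is
nontangentially bounded at each point of $\Omega$. We now use two
classical facts~\cite[Ch.~XIV, \S1]{Zygmund}. An analytic function has
finite nontangential limits almost everywhere on a set where it is
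nontangentially bounded, and these limits are nonzero almost everywhere
unless the function vanishes identically. Both apply here after mapping
annular sectors conformally onto a disc. It follows that there are $a>0$
and $\Omega'\subseteq\Omega$, of normalized measure at least $a$, such
that $|F(\rho\omega)|\ge a$ for all $\omega\in\Omega'$ and all $\rho>1$
close enough to $1$.

Set $\sigma=\min\{1/2,a/(24b)\}$ and
$q=\lfloor a\sigma^2/(4\epsilon^2)\rfloor$, which is large for small
$\epsilon$. The orbit in (b) is not periodic. Let $m$ be uniform on the
$q$ points $x_{-j}$ with $q\le j<2q$, and define $u_z(x_{-j})=z^{-j}$.
Then $\|u_z\|_m\ge e^{-1}>1/3$. Moreover,
\[
 R_zg(x_{-j})=z^{-j}\Big(F(z)-\sum_{t<-j}y_tz^{-t-1}\Big).
\]
By exponential decay, $\|R_zg-F(z)u_z\|_m\le a/12$ on the whole circle
$|z|^2=1+1/q$ once $q$ is large.

By~\eqref{eq:Mz} and Markov's inequality, $\|M_z\|>\sigma$ has
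probability at most $a/2$. Thus, with probability at least $a/2$, both
$z/|z|\in\Omega'$ and $\|M_z\|\le\sigma$. For such $z$,
apply~\eqref{eq:resolvent} with $v=1$. In $L_2(\mu^+)$,
using~\eqref{eq:abel}, it gives $|c|\le b+|c|/2$, so $|c|\le2b$. In
$L_2(m)$, it gives
\[
 \|\Psi c-F(z)u_z\|_m\le2b\sigma+a/12\le a/6 .
\]
Since $|F(z)|\ge a$, the function $u_z$ is within $1/6$ of the image of
$\Sc$, so $\|\Pi u_z\|_m\ge1/6$. On the other hand, the scaled
indicators $\sqrt q\,\mathbf 1_{x_{-j}}$ form an orthonormal basis of
$L_2(m)$. Hence
\[
 \frac a{72}\le\Ex\|\Pi u_z\|_m^2
 \le\sum_{j=q}^{2q-1}\|\Pi\mathbf 1_{x_{-j}}\|_m^2\le\frac sq ,
\]
and the choice of $q$ gives the result.
\end{proof}

\section{Collapse of Nearly Invariant Subspaces in Kernel Norms}
\label{sec:kernel}

A second route to pointwise bounds is to measure invariance in a
reproducing kernel Hilbert space, as in~\cite{SC-rkhs}. Mat\'ern and
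Wendland kernels lead to Sobolev norms. We show here that
Corollary~\ref{cor:dim} has no general analog for such norms.

In this section, $\Xc$ is a compact connected smooth manifold without
boundary, of dimension $d$, and $T$ is a $C^\infty$ diffeomorphism. We
assume the following.

\smallskip
\noindent\textbf{(H)} There is $\chi>0$ such that every tangent vector
is a sum $v^s+v^u$ with $|DT^tv^s|=O(e^{-\chi t})$ and
$|DT^{-t}v^u|=O(e^{-\chi t})$ as $t\to+\infty$.
\smallskip

Condition (H) holds under Axiom A and strong transversality, because the
tangent spaces of the stable and unstable manifolds through each point
then span the tangent space, cf.~\cite{Mane77}. It therefore holds for
Morse--Smale and Anosov diffeomorphisms and, by~\cite{Mane87}, for every
$C^1$-structurally stable $T$. Let $J=\sup|\log|\det DT||$ and fix an
integer
\begin{equation}\label{eq:order}
 k>\max\{1+d/2,\;J/(2\chi)\}.
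\end{equation}
Let $\Hc$ be the Sobolev space $H^k(\Xc)$ with any equivalent Hilbert
norm $\|\cdot\|$. It embeds in $C^1(\Xc)$, and $\Kc$ is bounded and
invertible on it. Let $[f]=\inf_{c\in\cplx}\|f-c\|$ be the norm of the
quotient by the constants. The next lemma is proved in
Appendix~\ref{app:gap}.

\begin{lemma}[No Approximate Eigenfunctions on the Circle]\label{lem:gap}
Under (H) and~\eqref{eq:order}, there is $\kappa>0$ such that
$[\Kc f-\lambda f]\ge\kappa[f]$ for all $f\in\Hc$ and $|\lambda|=1$.
\end{lemma}

An operator that is bounded below need not be invertible, but a square
matrix that is bounded below is. This difference is the obstruction to
quasitriangularity found by Halmos~\cite{Halmos} and by Douglas and
Pearcy~\cite{DP}. Here it has the following consequence.

\begin{theorem}[Collapse to Constants]\label{thm:collapse}
Under (H) and~\eqref{eq:order}, there is a constant $C_\Hc$, depending
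only on $T$ and $\Hc$, such that
\[
 |f(x)-f(x')|\le C_\Hc\,\delta(\Sc,\Hc)\,\|f\|
\]
for every finite-dimensional $\Sc\subset\Hc$, every $f\in\Sc$, and all
$x,x'\in\Xc$. In particular, $\delta(\Sc,\Hc)$ is bounded away from zero
over all finite-dimensional subspaces that contain a given nonconstant
observable.
\end{theorem}
\begin{proof}
In this proof, $C$ may depend on $T$ and $\Hc$, but not on $\Sc$. Let
$A$ be the EDMD model on $\Sc$ in the norm of $\Hc$, and let
$\eta=\|\Kc\|\,\delta(\Sc,\Hc)$. Then $\|(\Kc-A)h\|\le\eta\|h\|$ for
$h\in\Sc$. Since $\|f\|_\infty\le C\|f\|$, we may assume that $\eta$ is
small.

Fix $a>0$ with $e^{2a}-1\le\kappa/2$, and let $|\lambda|=e^{\pm a}$.
Write $h\in\Hc$ as $c+h_1$, with $c$ constant and $\|h_1\|=[h]$.
Lemma~\ref{lem:gap} gives $\|h_1\|\le\frac2\kappa\|(\Kc-\lambda)h\|$.
Also, $(1-\lambda)c=(\Kc-\lambda)h-(\Kc-\lambda)h_1$. Hence
$\|h\|\le C\|(\Kc-\lambda)h\|$. For small $\eta$, the same bound holds
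for $A-\lambda$ on $\Sc$, with a larger constant. Because $\Sc$ is
finite-dimensional, $A-\lambda$ is invertible and
$\|(A-\lambda)^{-1}\|\le C$ on both circles $|\lambda|=e^{\pm a}$.

Split $f=f_-+f_0+f_+$ according to the eigenvalues of $A$ inside,
between, and outside these circles. Cauchy's formula on the two circles
gives, for $t\ge0$,
\begin{align*}
 \|A^tf_-\|+\|A^{-t}f_+\|&\le Ce^{-at}\|f\|,\\
 \|A^{\pm t}f_0\|&\le Ce^{at}\|f\|,
\end{align*}
where inverses are taken on the corresponding spectral subspaces.

Since $\Kc$ preserves the supremum norm, every $h\in\Sc$ satisfies
$|\,\|Ah\|_\infty-\|h\|_\infty|\le C\eta\|h\|$. Sum this inequality
along the two decaying sequences $A^tf_-$ and $A^{-t}f_+$. The result is
\begin{equation}\label{eq:hyper}
 \|f_-\|_\infty+\|f_+\|_\infty\le C\eta\|f\| .
\end{equation}

For the middle part, let $u_t=e^{-2a|t|}A^tf_0$ for $t\in\mathbb Z$.
Then $\sum_t\|u_t\|^2\le C\|f\|^2$ and
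\[
 \Kc u_t-u_{t+1}=(\Kc-A)u_t+(e^{\pm2a}-1)u_{t+1},
\]
where the sign depends on $t$. Apply Lemma~\ref{lem:gap} to
$\sum_t\lambda^{-t}u_t$ and integrate over $|\lambda|=1$. With
$\Lambda^2=\sum_t[u_t]^2$, Parseval's identity gives
\[
 \kappa\Lambda\le\Big(\sum_t[\Kc u_t-u_{t+1}]^2\Big)^{1/2}
 \le C\eta\|f\|+\frac\kappa2\Lambda .
\]
Thus $[f_0]\le\Lambda\le C\eta\|f\|$. Together with~\eqref{eq:hyper},
this places $f$ within $C\eta\|f\|$ of a constant in the supremum norm.
\end{proof}

The absence of a boundary is used in the proof, and we make no claim
about Sobolev norms on trapping regions.

\section{Examples}\label{sec:examples}

We now verify the hypotheses of the lower bounds for three invertible
systems. In each case, Corollary~\ref{cor:dim} supplies the matching
upper bound for $\epsilon\in(0,1]$.

\subsection{Products of Cat Maps}

Let $M=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ act on
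the angles $(\vartheta_1,\vartheta_2)$ of a torus, embedded in $\real^4$
by
\[
 \sqrt2\,(\cos\vartheta_1,\sin\vartheta_1,
 \cos\vartheta_2,\sin\vartheta_2).
\]
For $n$ divisible by $4$, let $T$ be the product of $n/4$ copies, let
$g$ list the $n$ coordinates, and let $m$ be the uniform measure. Then
$|g(x)|^2=n$. In each copy, the frequency vectors of the functions
$\Kc^tg_i$, $t\ge0$, are the columns of the matrices $M^t$. These are
the pairs $(0,1),(1,0),(1,1),(2,1),(3,2),\dots$, no two of which agree
up to sign. The functions are therefore orthonormal, and
Theorem~\ref{thm:white} gives
\[
 s^\star(\epsilon)=\Theta(n^2/\epsilon^2)
\]
with absolute constants.

This example also separates Algorithm~\ref{alg} from principal vector
pruning. The measure $m$ satisfies both conclusions of
Lemma~\ref{lem:design}, so $\Ec_L$ has a subspace containing the state
with $\delta(\Sc,m)\le C/L$. Yet SPV and MPV~\cite{SC}, started from
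$\Ec_L$ in $L_2(m)$, return the zero subspace for every tolerance below
one. Indeed, MPV sees only the angles $0$ and $\pi/2$, and removes
$\Kc^{-L}\Ec,\Kc^{-L+1}\Ec,\dots$ in turn. For SPV, the initial EDMD
model is nilpotent. Whenever the current model is nilpotent, the largest
angle is $\pi/2$, so the removed vector is orthogonal to the range of
the model. The next model is then a restriction of the current one, and
is again nilpotent.

\subsection{A Bistable System}

Let $T$ be the time-$\Delta$ map of $\dot x=x-x^3$ on $[-1,1]$, for any
$\Delta>0$, and let $g(x)=x$. Every orbit is monotone and bounded by
one. Summation by parts gives hypothesis (a) of
Theorem~\ref{thm:transient} on $\Omega=\{\omega:|\omega-1|\ge1\}$. The
orbit through $1/2$ tends to the origin exponentially in backward time,
which gives (b). Hence $s^\star(\epsilon)=\Theta(\epsilon^{-2})$, with a
lower constant that depends on $\Delta$.

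\subsection{Van der Pol Oscillator}

Let $T$ be the time-$\Delta$ map of the flow
\[
 \dot x_1=x_2,\qquad\dot x_2=(1-x_1^2)x_2-x_1
\]
on the closed region $\Xc$ bounded by the limit cycle, and let $g$ be
the first coordinate. The origin is a hyperbolic source, so an orbit
through a nearby point with $g\ne0$ satisfies (b).

To check (a), let $\Gamma$ be the periodic solution, which is hyperbolic
and attracts $\Xc\setminus\{0\}$. Let $O$ be a small open ellipse about
the origin on which a quadratic Lyapunov function grows exponentially.
For $x\ne0$, let $t_0\ge0$ be the first index with $T^{t_0}x\notin O$.
Convergence to the cycle with asymptotic phase is exponential, uniformly
on the compact set $\Xc\setminus O$~\cite[Ch.~IX]{Hartman}. Hence, for
some phase $\varphi$,
\[
 \sum_{0\le t<t_0}|T^tx|
 +\sum_{t\ge t_0}|T^tx-\Gamma(t\Delta+\varphi)|\le b_0,
\]
with $b_0$ independent of $x$. Expand
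$g(\Gamma(\tau))=\sum_ja_je^{ij\alpha\tau}$. Summing geometric series
bounds every sum in (a) by
\[
 b(\omega)=b_0+\sum_{j\in\mathbb Z}
 \frac{2|a_j|}{|\omega-e^{ij\alpha\Delta}|}.
\]
As $\Gamma$ is smooth, $\sum_j|a_j|^{1/2}<\infty$, so $b(\omega)^{1/2}$
is integrable on the circle. Thus $b(\omega)$ is bounded on a set of
positive measure, which is (a). We conclude again that
$s^\star(\epsilon)=\Theta(\epsilon^{-2})$, with a lower constant that
depends on $\Delta$.

\section{Conclusions}

For invertible systems on bounded sets, near invariance, exact state
reconstruction, and pointwise accuracy are compatible, provided that
complex observables are allowed and the data are designed for the
system. Pruned delay dictionaries achieve tolerance $\epsilon$ with
dimension $O(n^2/\epsilon^2)$. This order is optimal in the worst case,
and its dependence on $\epsilon$ is the same for the bistable,
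oscillating, and chaotic examples above. The trade-off between
invariance and reconstruction is unavoidable in two situations: for
noninjective maps under the pointwise measure, and for smooth
structurally stable diffeomorphisms of closed connected manifolds under
high-order Sobolev norms. Open questions include an efficient
implementation of the design and rounding steps, a version of the upper
bound for real subspaces, and the extension to systems with inputs.

\section{Appendix}

\subsection{Rounding of almost commuting contractions}\label{app:round}

We use three standard facts about matrices.

(F1) Let $H_1,H_2$ be Hermitian, and let $F_1,F_2$ be their spectral
projections for subsets of $[a+b,\infty)$ and $(-\infty,a]$,
respectively, where $b>0$. Then $\|F_1MF_2\|\le\|H_1M-MH_2\|/b$ for
every $M$~\cite[Ch.~VII]{Bhatia}.

(F2) For $h\in C_c^\infty(\real)$ and Hermitian $H$, we have
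$\|[M,h(H)]\|\le C_h\|[M,H]\|$, with $C_h$ depending only on $h$. This
follows from Fourier inversion and $\|[M,e^{itH}]\|\le|t|\,\|[M,H]\|$.

(F3) For a projection $Q$, the norm $\|[M,Q]\|$ is the larger of
$\|Q^\perp MQ\|$ and $\|QMQ^\perp\|$. In particular, it is at most
$\|M\|$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\alpha=1/400$, define $\gamma$ by $2C_0\sqrt\gamma=\alpha$, and set
$\eta=\|[U,Y]\|$. If $\eta=0$ or $\eta\ge\gamma$, the projection onto
$\Rc(Y)$ works with $C=1/\gamma$. Otherwise, let $r=\gamma/\eta>1$ and
\[
 Z=U(rI+Y).
\]
Since $Z^*Z=(rI+Y)^2$ and $ZZ^*=(rI+UYU^*)^2$, we have
$\|Z^*Z-ZZ^*\|\le2(r+1)\eta\le4\gamma$. Theorem~\ref{thm:KS} gives a
normal $Z'$ with $\|Z-Z'\|\le\alpha$, and then
$\|Z'^*Z'-Z^*Z\|\le5r\alpha$.

Let $Q$ be the spectral projection of $Z'^*Z'$ for
$[(r+\frac12)^2,\infty)$. It commutes with $Z'$. From
$rU=Z'+(Z-Z')-UY$ and (F3),
\begin{equation}\label{eq:UQ}
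 \|[U,Q]\|\le(\alpha+1)/r\le2\eta/\gamma .
\end{equation}

It remains to correct $Q$ so that the two inclusions hold exactly. Let
$F_-,F_0,F_+$ be the spectral projections of $Y$ for $[0,\frac14]$,
$(\frac14,\frac34)$, and $[\frac34,1]$. They are also spectral
projections of $Z^*Z$. Both $(r+\frac14)^2$ and $(r+\frac34)^2$ are at
distance at least $r/2$ from $(r+\frac12)^2$. Thus (F1) with $M=I$ gives
\[
 \|QF_-\|\le10\alpha,\qquad\|Q^\perp F_+\|\le10\alpha .
\]
Let $Q'=F_++F_0QF_0$. The identity
\[
 Q-Q'=QF_--Q^\perp F_++F_-QF_0-F_+Q^\perp F_0
\]
shows that $\|Q-Q'\|\le40\alpha=1/10$.

Fix real functions $h_0,h_1\in C_c^\infty(\real)$ as follows. The
function $h_0$ takes values in $[0,1]$, is supported in $(0,1)$, and
equals $1$ on $[\frac14,\frac34]$. The function $h_1$ equals $0$ on
$[0,\frac12]$ and $1-h_0^2$ on $[\frac12,1]$. Define
\[
 H=h_0(Y)\,Q\,h_0(Y)+h_1(Y).
\]
Replacing $Q$ by $Q'$ in this formula returns $Q'$. Hence
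$\|H-Q\|\le1/5$, and the Hermitian matrix $H$ has no eigenvalue in
$(\frac15,\frac45)$. Let $P$ be its spectral projection for
$[\frac45,\infty)$.

If $Yv=v$, then $Hv=v$, so $Pv=v$. If $Yv=0$, then $Hv=0$, so $Pv=0$.
This proves the two inclusions. Finally, (F2) and~\eqref{eq:UQ} give
$\|[U,H]\|\le C\eta$. Applying (F1) with $M=U$ and $M=U^*$, and then
(F3), gives $\|[U,P]\|\le\frac53\|[U,H]\|\le C\eta$.
\end{proof}

\subsection{A spectral gap on Sobolev spaces}\label{app:gap}

The proof uses the dual form of (H), namely that no nonzero covector has
a bounded orbit. This viewpoint goes back to Ma\~n\'e~\cite{Mane77}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For a covector $\xi$ at $x$, let $\xi_t=\xi\circ(DT^t(x))^{-1}$, so that
$\xi(v)=\xi_t(DT^tv)$. If $\xi\ne0$, then by (H) it is nonzero on some
$v^s$ or on some $v^u$. Hence there is $c_\xi>0$ with
\begin{equation}\label{eq:escape}
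 \max\{|\xi_t|,|\xi_{-t}|\}\ge c_\xi e^{\chi t},\qquad t\ge0 .
\end{equation}

Suppose the lemma fails. Then there are $\lambda$ with $|\lambda|=1$ and
unit vectors $f_j\in\Hc$, orthogonal to the constants, with
$[\Kc f_j-\lambda f_j]\to0$. Passing to a subsequence, assume that
$f_j$ converges weakly to $f$. Then $f\in C^1$ and $\Kc f-\lambda f$ is
constant. For $\xi=df(x)$, this gives $\xi_t=\lambda^{-t}df(T^tx)$,
which is bounded in $t$. By~\eqref{eq:escape}, $df=0$. Thus $f$ is a
constant orthogonal to the constants, so $f=0$.

The functions $\Kc f_j-\lambda f_j$ now converge weakly to zero, and
their distance to the constants tends to zero. They therefore converge
to zero in norm. Consequently,
\begin{equation}\label{eq:quasi}
 \|\Kc^tf_j-\lambda^tf_j\|\to0\quad\text{for each }t\in\mathbb Z .
\end{equation}
By Rellich's theorem, $f_j\to0$ in $H^{k-1}$. Along a subsequence,
$\|\nabla^kf_j\|_{L_2}^2\to\ell>0$, where $L_2$ refers to the Riemannian
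volume.

We use the existence of microlocal defect measures~\cite{Gerard} for
weakly null sequences in $H^k$. Along a further subsequence, there is a
finite positive measure $\sigma$ on the unit cotangent bundle such that
$\|Bf_j\|_{L_2}^2\to\int|b|^2d\sigma$ for every smooth, possibly
vector-valued, differential operator $B$ of order $k$ with principal
symbol $b$. Apply this to
\[
 B_th=|\det DT^t|^{1/2}\,\big(\nabla^k(h\circ T^{-t})\big)\circ T^t .
\]
A change of variables gives
$\|B_th\|_{L_2}=\|\nabla^k\Kc^{-t}h\|_{L_2}$. By the chain rule, the
squared norm of the principal symbol of $B_t$ is
\[
 w_t(x,\xi)=|\det DT^t(x)|\,|\xi_t|^{2k}.
\]
Hence~\eqref{eq:quasi} implies $\int w_t\,d\sigma=\ell$ for every
$t\in\mathbb Z$, and $t=0$ shows that $\sigma\ne0$. On the other hand,
\eqref{eq:escape} and~\eqref{eq:order} give
\[
 w_t+w_{-t}\ge c_\xi^{2k}e^{(2k\chi-J)t}\to\infty
\]
at every unit covector as $t\to\infty$. This contradicts Fatou's lemma.
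\end{proof}

\end{document}
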